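\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tI}{\widetilde{I}}

\begin{document}

\title{Computational complexity of constrained linear-quadratic control and of
monotone systems of finite state forward-backward stochastic difference equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We study the running time needed for explicitly given
forward-backward stochastic difference systems (FBS$\Delta$Ss) with independent
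finite state noise and arbitrary dimension. The first problem is the control of a
partially coupled linear system with deterministic coefficients, a convex quadratic
cost and polyhedral control domains. The cost and the controls are normalized, and
mean square growth is polynomially bounded. For fixed accuracy $\eps$ and condition
number $\kappa\ge2$, the optimal value can be estimated in randomized time
$N^{O(\chi)}$, where $N$ is the input size and
$\chi=\sqrt\kappa\log(1+1/\sqrt{\kappa\eps})$. Under the randomized exponential time
hypothesis, and for small $\eps$, every algorithm needs an exponent of order $\chi$.
The second problem is to solve a fully coupled monotone system with piecewise affine
coefficients. Under the same hypothesis its exponent has order $\kappa\log(1/\eps)$
for small $\eps\le1/\kappa$. Finally, when $1/\eps$ is part of the input, in unary, the
control problem is PSPACE-complete. Approximating its value within any fixed power of
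the horizon is PSPACE-hard already for a time-invariant regulator with one input in
$[-1,1]$ and additive coin-tossing noise.

\medskip
\textbf{Keywords}: forward-backward stochastic difference equations; maximum
principle; monotone condition; constrained linear-quadratic control; exponential time
hypothesis; PSPACE-completeness

\section{Introduction}

Ji and Liu \cite{JL} proved a maximum principle for controlled FBS$\Delta$Ss with a
convex control domain, in the finite state framework of Cohen and Elliott \cite{CE}.
It is a discrete counterpart of Peng's result \cite{P93}; see \cite{NMM,CZ} for later
developments. One reason for working in discrete time is that a digital controller has
to be computed. With $d$ states and $T$ periods, however, the state and adjoint
equations live on a tree with $d^T$ leaves. This paper asks how much work is really
needed, and whether any method can do much better than iterating the maximum
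principle.

Related questions have a long history in stochastic programming. Shapiro and
Nemirovski \cite{SN} argued, from the size of sampled scenario trees, that multistage
problems are intractable even at moderate accuracy. The hardness theorems known to us
do not establish this for convex problems with exogenous noise. The \#P-hardness
results of \cite{DS,HKW} need exponentially high accuracy. The PSPACE-hardness theorem
of Dyer and Stougie \cite{DS} lets the decisions change the law of the noise, and
leaves the usual model open. The results of \cite{Pap,CFLS} concern discrete
decisions. The lower bounds of \cite{NY,Nes} concern black-box methods and say nothing
about an algorithm that can read the coefficients.

On the algorithmic side, dynamic stochastic approximation has a cost exponential in
$T$ \cite{LZ}, and the bounds for cutting plane methods are exponential in the
dimension \cite{Lec}. Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg
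\cite{CCG} evaluate a gradient method only at the nodes where it is needed. For their
models they reach total error $\eps T$ at cost $\exp(\mathrm{poly}(1/\eps))$ per
decision. See also \cite{SHK}.

We prove three results. In all of them the dimensions are part of the input.

The first concerns partially coupled linear systems with deterministic coefficients, a
convex quadratic cost and polyhedral control domains, under the growth bound and
normalization of Section 2. For fixed $\eps$ and $\kappa\in[2,\infty]$ the optimal
value can be estimated in polynomial time. Under the randomized exponential time
hypothesis (ETH), and for small $\eps$, the best possible degree of the polynomial has
order
\begin{equation}
\chi=\chi(\kappa,\eps)=\sqrt\kappa\,\log\Big(1+\frac1{\sqrt{\kappa\eps}}\Big),
\qquad \chi(\infty,\eps)=\eps^{-1/2}
\label{chi}
\end{equation}
(Theorem \ref{main1}). This is the number of steps of Nesterov's accelerated gradient
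method. So each solution of the state and adjoint equations costs one polynomial
factor, and no algorithm can avoid more than a fixed proportion of these factors. In
particular, under ETH there is no algorithm polynomial in the input size and $1/\eps$,
even for $\kappa=2$.

The second concerns fully coupled forward-backward stochastic difference equations
(FBS$\Delta$Es) with piecewise affine Lipschitz coefficients and monotonicity constant
$1/\kappa$. Under ETH, and for small $\eps\le1/\kappa$, the best degree for computing
$Y_0$ has order $\kappa\log(1/\eps)$ (Theorem \ref{main2}). The square root in
(\ref{chi}) is therefore lost for general monotone systems.

The third needs no hypothesis. At inverse polynomial accuracy the first problem is
PSPACE-complete (Theorem \ref{main3}). It is already hard for a time-invariant
regulator with one bounded input and additive coin-tossing or Gaussian noise. Without
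the bound on the input, this regulator is solved by the Riccati recursion. The proof
also gives PSPACE-hardness for multistage stochastic linear programs with exogenous
noise, at moderate accuracy.

The lower bounds use the algebraic proof systems of \cite{LFKN,Sha,Shen}, with the
grouping of variables from \cite{BFLS}. The mixed strategies of a prover form a
polytope, as in the linear programming form of a Markov decision problem \cite{Man}.
The difficulty is that a well conditioned quadratic cost favours diffuse strategies
and couples successive decisions only weakly. We take a block of many rounds of the
protocol as a single control domain. We then join the blocks by a chain of quadratic
terms with geometric weights, modelled on Nesterov's worst-case function \cite{Nes}.
With this choice, soundness of the protocol becomes the variational inequality of the
maximum principle, and the truthful prover is the optimal control (Lemma
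\ref{honest}).

The upper bounds combine known tools: acceleration \cite{Nes,BT}, evaluation on demand
\cite{ZJ,CCG}, sampling by squared length \cite{FKV}, and the extragradient method
\cite{Kor}. The last was applied to monotone forward-backward equations in \cite{Mey}.

Section 2 states the two problems. Sections 3 and 4 treat the partially coupled and
the fully coupled system. Section 5 proves PSPACE-completeness.

\section{Preliminaries and model formulation}

We follow the notation of \cite{JL}. The variables $W_1,\dots,W_T$ are independent and
take the value $e_i\in\R^d$ with probability $P^i>0$. They generate the filtration
$(\mathcal F_t)$. Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, $P=\E W_t$ and
$M_t=W_t-P$. The matrix $\tI$ has columns $e_i-e_d$, $i<d$. A star denotes
transposition or adjunction, and $|\cdot|$ is the Euclidean or Frobenius norm. If
$d=2$ and $P^1=P^2$, we identify $W_t$ with a \emph{coin} $w_t=\pm1$.

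A \emph{node} is a possible value of $(W_1,\dots,W_t)$. Adapted processes are
functions on nodes. Their inner product is $\E\sum_t\langle a_t,a'_t\rangle$, with
norm $\|\cdot\|$. Suppose an $\mathcal F_{t+1}$-measurable vector $S_{t+1}$ takes the
values $S^1,\dots,S^d$ at the children of a node. Then
\begin{equation}
S_{t+1}=Y_t+Z_tM_{t+1}\quad\Longleftrightarrow\quad
Y_t=\sum_iP^iS^i,\quad Z_t\tI=(S^i-S^d)_{i<d}.
\label{rep}
\end{equation}
All data below, as well as $\eps$ and finite $\kappa$, are rational. A polytope is
given by linear inequalities. The Euclidean projection $\Pi_K$ onto a polytope $K$ can
be computed in polynomial time, also when the description of $K$ contains auxiliary
variables, because it is a convex quadratic program \cite{KTK}.

\medskip
\noindent\textbf{Problem 1} (partially coupled system). The state satisfies
\begin{equation}
\left\{
\begin{aligned}
\Delta X_t&=b(t,X_t,u_t)+\sigma(t,X_t,u_t)M_{t+1},\\
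\Delta Y_t&=-f(t+1,X_{t+1},Y_{t+1},Z_{t+1}\tI,u_{t+1})+Z_tM_{t+1},\\
X_0&=x_0,\qquad Y_T=0,
\end{aligned}\right.
\label{state1}
\end{equation}
where $\Delta X_t=X_{t+1}-X_t$. The cost is
\[
J(u)=\E\Big[\sum_{t=0}^{T-1}l(t,X_t,Y_t,Z_t\tI,u_t)+h(X_T)\Big].
\]
The maps $b,\sigma,f$ are deterministic and linear, and $f(T,\cdot)$ depends on $x$
only. The functions $l,h$ are deterministic quadratic forms. Affine terms are included
by letting one coordinate of $X$ equal $1$. The set $\mathcal U$ of admissible
controls consists of the adapted processes $(u_t)_{t<T}$ with $u_t\in U_t$, where the
$U_t$ are nonempty polytopes. The task is to estimate $J^*=\min_{\mathcal U}J$.

\medskip
Put $S_t=Y_t+f(t,X_t,Y_t,Z_t\tI,u_t)$, with $f(0,\cdot)=0$. By (\ref{rep}), the system
(\ref{state1}) takes the form
\begin{equation}
\begin{aligned}
X_{t+1}&=A_t(W_{t+1})X_t+B_t(W_{t+1})u_t,\\
S_t&=\E_t[C_t(W_{t+1})^*S_{t+1}]+f(t,X_t,0,0,u_t),\qquad S_T=f(T,X_T),
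\end{aligned}
\label{ABC}
\end{equation}
with explicit matrices $A_t(e_i),B_t(e_i),C_t(e_i)$. Every choice of the $A_t(e_i)$
and $B_t(e_i)$ arises in this way. For $t\le s$ let
$\Phi^A_{t,s}=A_{s-1}(W_s)\cdots A_t(W_{t+1})$, and define $\Phi^C_{t,s}$ likewise.

\begin{assumption}\label{size}
The instance comes with an integer $N\ge2$, its size, written in unary. It bounds the
bit length of the data, $T$, $d$, the dimensions, the absolute values of all entries,
the numbers $1/P^i$ and $\max_{v\in U_t}|v|$, and the moments $\E|\Phi^A_{t,s}|^2$ and
$\E|\Phi^C_{t,s}|^2$.
\end{assumption}

The functional $J$ is quadratic on the space of all adapted processes. Let
$\mathcal H$ be its Hessian.

\begin{assumption}\label{cond}
For a given $\kappa\in[2,\infty]$ and every adapted $u$,
\[
\kappa^{-1}\|u\|^2\le\langle u,\mathcal Hu\rangle\le\|u\|^2 .
\]
Moreover, $\sum_t\max_{v\in U_t}|v|^2\le1$.
\end{assumption}

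The two constants equal to $1$ only fix the units of cost and control.

\medskip
\noindent\textbf{Problem 2} (fully coupled system). Here the control is frozen, and
$X$ and $Y$ have the same dimension. The task is to estimate $Y_0$, where
\begin{equation}
\left\{
\begin{aligned}
\Delta X_t&=b(t,X_t,Y_t,Z_t\tI)+\sigma(t,X_t,Y_t,Z_t\tI)M_{t+1},\\
\Delta Y_t&=-f(t+1,X_{t+1},Y_{t+1},Z_{t+1}\tI)+Z_tM_{t+1},\\
X_0&=x_0,\qquad Y_T=y_T.
\end{aligned}\right.
\label{state2}
\end{equation}
At each time, each coefficient has the piecewise affine form
$v\mapsto G_1v+G_2\Pi_K(G_3v)$. The matrices $G_i$ and the polytope $K$ are given, and
$K$ may have auxiliary variables. Again $f(T,\cdot)$ depends on $x$ only. The terminal
value $y_T$ is computed from $W$ by a given Boolean circuit. The size $N$ is the
length of this description.

For $\lambda=(x,y,z)$ write $|z|_M^2=\E|zM_1|^2$ and
$|\lambda|^2=|x|^2+|y|^2+|z|_M^2$. A hat denotes the difference of the values at two
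arguments. We use the monotone condition of \cite{JL}, with $z$ measured by $|z|_M$.

\begin{assumption}\label{mono}
For a given $\kappa\in[2,\infty)$ and $0<t<T$,
\begin{gather*}
-\langle\hat f,\hat x\rangle+\langle\hat b,\hat y\rangle
+\E\langle\hat\sigma M_1,\hat zM_1\rangle\le-\kappa^{-1}|\hat\lambda|^2,\\
|\hat f|^2+|\hat b|^2+|\hat\sigma|_M^2\le16|\hat\lambda|^2 .
\end{gather*}
The same holds at $t=0$ with $\hat x=\hat f=0$, and at $t=T$ with only the terms in
$\hat x$ and $\hat f$. The solution satisfies
$\E\sum_{t=1}^T(|X_t|^2+|S_t|^2)\le1$, where $S_t=Y_{t-1}+Z_{t-1}M_t$.
\end{assumption}

Existence and uniqueness of the solution follow from the proof of Lemma \ref{upper2}.

\begin{definition}
Fix $\kappa$ and $\eps$. The exponent $\mathfrak e_1(\kappa,\eps)$ is the infimum of
the numbers $a\ge1$ with the following property. Some randomized algorithm runs in
time $O(N^a)$ and, on every instance satisfying Assumptions \ref{size} and \ref{cond},
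returns $J^*$ within $\eps$ with probability at least $2/3$. The exponent
$\mathfrak e_2(\kappa,\eps)$ is defined in the same way for $Y_0$ in Problem 2, under
Assumption \ref{mono}.
\end{definition}

The algorithm and the constant in $O(N^a)$ may depend on $\kappa$ and $\eps$.
Elsewhere, $C$ and the constants in exponents written $O(\cdot)$ are absolute.

\begin{assumption}[Randomized ETH]\label{eth}
There is $\delta_0>0$ such that no randomized algorithm with bounded error decides in
time $O(2^{\delta_0n})$ the satisfiability of CNF formulas in $n$ variables in which
each clause has at most three literals and each variable occurs in at most three
clauses.
\end{assumption}

This is equivalent to the usual randomized hypothesis for 3-SAT. Indeed, the
sparsification lemma \cite{IPZ} reduces 3-SAT to formulas with $O(n)$ clauses. One
then gives each occurrence of a variable its own copy, and ties the copies together by
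a cycle of implications.

\section{Complexity of the partially coupled FBS$\Delta$E system}

We begin with the algorithm. Expectation over its internal randomness is denoted by
$\mathbf E$.

\begin{lemma}\label{grad}
Under Assumption \ref{size}, $J(0)$ is computable in polynomial time, and
$\|\nabla J(0)\|$ and $\|\mathcal H\|$ are at most $N^{O(1)}$. For $0<\tau<1$ there is
a random map $\widehat G$ on adapted processes such that
\[
\mathbf E\|\widehat G(u)-\nabla J(u)\|^2\le\tau^2(1+\|u\|^2).
\]
The value of $\widehat G(u)$ at a node is computed from the values of $u$ at
$(N/\tau)^{O(1)}$ nodes, in time polynomial in $N/\tau$ and their bit length.
\end{lemma}

\begin{proof}
For $u=0$, (\ref{ABC}) shows that $S_t$, $Y_t$ and $Z_t\tI$ are deterministic linear
functions of $X_t$. Their matrices, and $\E X_tX_t^*$, obey linear recursions. This
gives $J(0)$.

Call a linear operator \emph{local} if its value at a node depends only on that node,
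its parent and its children, through explicit coefficients bounded by $N^{O(1)}$.
Since $P^i\ge1/N$, a local operator has norm $N^{O(1)}$ and a local adjoint. For
$\Phi=\Phi^A$ or $\Phi^C$, consider also the two \emph{sweeps}
\[
(\mathsf Fa)_s=\sum_{t\le s}\Phi_{t,s}a_t,\qquad
(\mathsf F^*a)_t=\sum_{s\ge t}\E_t[\Phi_{t,s}^*a_s].
\]
Their norms are at most $(T+1)\sqrt N$, because $\Phi_{t,s}$ is independent of
$\mathcal F_t$.

By (\ref{rep}) and (\ref{ABC}), the process $\Theta=(X,Y,Z\tI,u)$ is obtained from
$(x_0,u)$ by a bounded number of local operators and sweeps, each acting on a block of
coordinates. Also $J=\frac12\langle\Theta,Q\Theta\rangle$ for a symmetric local $Q$.
To obtain $\nabla J(u)$, apply these operators, then $Q$, and then the adjoints in
reverse order. The adjoint steps correspond to the adjoint equations of \cite{JL}, and
$\nabla J(u)$ is $-H_u$ in the notation used there. This proves the norm bounds.

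Local operators and $\mathsf F$ are evaluated exactly. To estimate $\mathsf F^*a$ at a
node $\omega$ of depth $t$, fix $s\ge t$ and put $m=\E|\Phi_{t,s}|^2$. We may assume
$m>0$. Draw a word $\omega'$ of length $s-t$ with probability
$\mathbb P(\omega')|\Phi_{t,s}(\omega')|^2/m$, and form
\[
m\,|\Phi_{t,s}(\omega')|^{-2}\,\Phi_{t,s}(\omega')^*a_s(\omega\omega').
\]
Its mean is $\E_t[\Phi_{t,s}^*a_s](\omega)$, and its second moment is at most
$N\,\E_t[|a_s|^2](\omega)$. The word can be drawn letter by letter. Indeed, a prefix
$\omega''$ ending at time $t'$ has probability
\[
m^{-1}\mathbb P(\omega'')\operatorname{tr}\big(\Phi_{t,t'}(\omega'')^*\,
\E[\Phi_{t',s}^*\Phi_{t',s}]\,\Phi_{t,t'}(\omega'')\big),
\]
and the middle matrix obeys a linear recursion.

Average $n_0$ independent samples for each $(\omega,s)$, and sum over $s$. The mean
square error in $\|\cdot\|$ is at most $(T+1)N\|a\|^2/n_0$. Use fresh samples for each
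sweep. Only boundedly many operators of norm $N^{O(1)}$ are composed, so
$n_0=N^{O(1)}\tau^{-2}$ suffices.
\end{proof}

\begin{lemma}\label{upper1}
Under Assumptions \ref{size} and \ref{cond}, and for $\eps\le1/2$, the value $J^*$ can
be estimated within $\eps$, with probability at least $2/3$, in time
$(2^{\chi}N)^{O(\chi)}$.
\end{lemma}

\begin{proof}
The projection $\Pi_{\mathcal U}$ acts separately at each node. Starting from
$u^0=\Pi_{\mathcal U}(0)$, consider
\begin{equation}
u^{i+1}=\Pi_{\mathcal U}\big(v^i-\nabla J(v^i)\big),\qquad
v^i=u^i+\beta_i(u^i-u^{i-1}).
\label{fista}
\end{equation}
We use \cite[Theorem 4.4]{BT}: there are explicit $\beta_i\in[0,1]$, with $\beta_0=0$,
such that for a convex $J$ with $1$-Lipschitz gradient and any minimizer $\bar u$,
\[
J(u^i)-J^*\le2\|u^0-\bar u\|^2/(i+1)^2,\qquad i\ge1 .
\]
Here $\|u^0-\bar u\|\le2$. If $\kappa\eps\ge1$, then $\lceil4\eps^{-1/2}\rceil$ steps
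give error at most $\eps/2$. If $\kappa\eps<1$, restart the method every
$\lceil4\sqrt\kappa\rceil$ steps. By strong convexity each run halves the distance to
$\bar u$, and after $j$ runs the error is at most $2\cdot4^{-j}/\kappa$. In both cases
$J(u^I)-J^*\le\eps/2$ after $I=O(\chi)$ steps. Note also that $\log(1/\eps)=O(\chi)$.

Now replace $\nabla J$ in (\ref{fista}) by independent copies of $\widehat G$. Round
$\beta_i$ and the argument of $\Pi_{\mathcal U}$, with total effect at most $\tau$ in
norm. The new iterates $\hat u^i$ are admissible, so the points at which $\widehat G$
is used have norm at most $3$. The map $v\mapsto\Pi_{\mathcal U}(v-\nabla J(v))$ is
nonexpansive. Hence $r_i=(\mathbf E\|\hat u^i-u^i\|^2)^{1/2}$ satisfies
\[
r_{i+1}\le2r_i+r_{i-1}+5\tau,\qquad\text{so}\qquad r_i\le5\cdot3^i\tau .
\]
On $\mathcal U$ the cost is $N^{O(1)}$-Lipschitz. Take $\tau=\eps3^{-I}N^{-C}$ with
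$C$ large. Then $\hat u=\hat u^I$ satisfies $J(\hat u)-J^*\le3\eps/4$ with probability
at least $0.9$.

Since $J$ is quadratic,
\begin{equation}
J(\hat u)=J(0)+\langle\hat u,\nabla J(\hat u/2)\rangle .
\label{value}
\end{equation}
Replace the gradient by a fresh $g=\widehat G(\hat u/2)$, and average
$\sum_t\langle\hat u_t,g_t\rangle$ over independent paths of $W$. On every path
$\sum_t|\hat u_t|^2\le1$, so the second moment of a sample is at most $\|g\|^2$. Thus
$N^{O(1)}\eps^{-2}$ paths give (\ref{value}) within $\eps/4$ with probability at least
$0.9$.

The processes above are defined on the whole tree. We compute a value only when it is
requested, and then store it. The recursion has depth $O(I)$ and branching
$(N/\tau)^{O(1)}$. Rounding keeps the bit lengths polynomial in $N/\tau$. Rational
probabilities can be sampled from fair bits with negligible error. The total time is
$(N/\tau)^{O(I)}$.
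\end{proof}

We turn to the lower bound. The following construction is used again in Section 4. Fix
an integer $k\ge1$, and let $\psi$ be a formula as in Assumption \ref{eth}, with $n$
large. Set
\[
\ell=\lfloor\tfrac12\log_2n\rfloor,\quad v=\lceil n/(k\ell)\rceil,\quad
D=3\ell2^\ell,
\]
\[
H=\{0,\dots,2^\ell-1\},\quad R=\{0,\dots,4^{\lceil\log_2n\rceil}-1\},\quad
\Lambda=|R|^v,\quad \eta=vD/|R|.
\]
Let $q$ be a prime with $|R|<q<2|R|$, and regard $H$ and $R$ as subsets of
$\mathbb F_q$. Then $\Lambda$ is a power of $4$, and
\begin{equation}
\Lambda=2^{(4+o(1))n/k},\qquad q^{D+1}=2^{o(n)},\qquad \eta=O(n^{-1/2}).
\label{sizes}
\end{equation}

Add unused variables so that there are $kv$ groups of $\ell$ variables, and identify
the assignments of a group with $H$. The indicator of a clause depends on at most
three groups. Interpolate it by a polynomial over $\mathbb F_q$ of degree less than
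$2^\ell$ in each of these groups. The product $F$ of all these polynomials has degree
at most $D$ in each variable, because a group meets at most $3\ell$ clauses. Put
\[
\varphi_i(x_1,\dots,x_i)=\sum_{x_{i+1},\dots,x_{kv}\in H}F(x_1,\dots,x_{kv}).
\]
For blocks $r^1,\dots,r^k\in R^v$ write $c_j=\varphi_{jv}(r^1,\dots,r^j)$. Then $c_0=0$
exactly when $q$ divides the number of satisfying assignments of $\psi$.

We now define a polytope $K$. Take a probability vector $a_\omega$ on $\mathbb F_q$ for
each word $\omega$ over $R$ of length at most $v$. For each word of length less than
$v$, take also a probability vector $\pi_\omega$ on the polynomials $g$ over
$\mathbb F_q$ of degree at most $D$. Impose, for $c\in\mathbb F_q$ and $x\in R$,
\[
a_\omega(c)=\sum_{g:\ \sum_{y\in H}g(y)=c}\pi_\omega(g),\qquad
a_{\omega x}(c)=\sum_{g:\ g(x)=c}\pi_\omega(g).
\]
Let $K$ be the set of the resulting pairs $(a,a')$, where $a=a_\emptyset$ and
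$a'=(a_r)_{r\in R^v}$. The other variables are auxiliary. By (\ref{sizes}), this
description has length $2^{O(n/k)}$.

\begin{lemma}\label{sound}
Fix $j<k$ and $r^1,\dots,r^j$. Put $c=c_j$ and
$c'(r)=\varphi_{(j+1)v}(r^1,\dots,r^j,r)$. Then $(e_c,(e_{c'(r)})_r)\in K$, and every
$(a,a')\in K$ satisfies
\[
\frac1\Lambda\sum_{r\in R^v}\big(1-a'_r(c'(r))\big)\ge(1-\eta)\big(1-a(c)\big).
\]
\end{lemma}

\begin{proof}
For a word $\omega$ of length $i$ let $c_\omega=\varphi_{jv+i}(r^1,\dots,r^j,\omega)$.
If $i<v$, let $g_\omega=\varphi_{jv+i+1}(r^1,\dots,r^j,\omega,\cdot)$. Then
$\sum_{y\in H}g_\omega(y)=c_\omega$ and $g_\omega(x)=c_{\omega x}$. The point masses at
$c_\omega$ and $g_\omega$ prove the first claim.

Any other polynomial of degree at most $D$ agrees with $g_\omega$ at no more than $D$
points. Also $\pi_\omega(g_\omega)\le a_\omega(c_\omega)$. Hence
\[
\frac1{|R|}\sum_{x\in R}\big(1-a_{\omega x}(c_{\omega x})\big)
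\ge\Big(1-\frac D{|R|}\Big)\big(1-\pi_\omega(g_\omega)\big)
\ge\Big(1-\frac D{|R|}\Big)\big(1-a_\omega(c_\omega)\big).
\]
Iterate this inequality $v$ times.
\end{proof}

\begin{lemma}\label{transfer}
Fix $\kappa,\eps,k$ and $i\in\{1,2\}$. Suppose that, for large $n$, one can construct
from $(\psi,q)$ an instance covered by the definition of $\mathfrak e_i(\kappa,\eps)$
such that any $\eps$-accurate answer, compared with a known threshold, decides whether
$c_0=0$. Suppose that the construction time and the size are at most $2^{Cn/k}$. Then
Assumption \ref{eth} implies $\mathfrak e_i(\kappa,\eps)\ge\delta_0k/C$.
\end{lemma}

\begin{proof}
For large $n$ there are at least $n$ primes between $|R|$ and $2|R|$. They cannot all
divide a positive integer that is at most $2^n$. So $\psi$ is unsatisfiable exactly
when $c_0=0$ for each of $n$ such primes. Run an algorithm with exponent $a\ge1$ on
these $n$ instances, repeating it to reduce the error probability. This decides
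satisfiability in time $n^{O(1)}2^{Can/k}$. Therefore $Ca/k\ge\delta_0$.
\end{proof}

Now fix $\kappa\in[2,\infty]$ and $\eps\le e^{-24}$, and choose
\begin{equation}
\nu=\Big\lfloor\min\{\sqrt{\kappa-1},\,e^{-12}\eps^{-1/2}\}\Big\rfloor,\qquad
k=\Big\lfloor\frac\nu{24}\log\frac1{\nu^2\eps}\Big\rfloor .
\label{k}
\end{equation}
Then $\nu^2\eps\le e^{-24}$ and $k\ge\nu\ge1$. Moreover $\chi=O(k)$. If the minimum is
attained by the first term, this follows from $\nu\ge\sqrt\kappa/3$ and
$\log\frac1{\nu^2\eps}\ge\max\{24,\log\frac1{\kappa\eps}\}$. Otherwise it follows from
$\chi\le\eps^{-1/2}$. Put
\[
\theta=1+\frac8\nu,\qquad \gamma=1-\frac1\theta,\qquad \mu=\frac2{\nu^2},\qquad
s_j=\frac{\theta^{j-k}}{3\lceil\sqrt\nu\rceil}\quad(0\le j\le k).
\]

The noise consists of coins. Let $t_j=j\log_2\Lambda$ and $T=t_k+1$. The coins with
indices in $(t_{j-1},t_j]$ encode the uniformly distributed block $r^j$.

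The value $c_k=F(r^1,\dots,r^k)$ is computed from the coins by a branching program of
size $n^{O(1)}$. For each clause in turn, it reads the at most three relevant elements
of $R$ and updates a partial product. This program is an acyclic graph with one source
and with sinks indexed by $\mathbb F_q$. Each inner vertex reads a coin and has one
outgoing edge for each sign. Call an edge \emph{closed} if its sign disagrees with the
coin.

At time $t_j$, $j<k$, the controller chooses $(a_j,a'_j)\in K$, together with the
vector $\zeta_j$ of its auxiliary variables. At time $t_k$ the controller chooses a
unit flow $(y_e)$ from the source to the sinks of the program. Let $a_k$ be the vector
of flows into the sinks. The control vectors are
\[
u_{t_j}=(s_ja_j,\ s_j\Lambda^{-1/2}a'_j,\ \delta\zeta_j)\quad(j<k),\qquad
u_{t_k}=(s_ka_k,\ \delta y).
\]
Here $1/\delta$ is the least positive integer for which $\delta^2$ times the total
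number of auxiliary and flow variables is at most $\eps$. All unused control
coordinates, and the controls at other times, are constrained to be zero. Define
\begin{equation}
\begin{aligned}
(2+\mu)J=\E\Big[&\frac\mu2\sum_t|u_t|^2
+\frac12\sum_{j<k}\big|s_ja'_{j,r^{j+1}}-s_{j+1}a_{j+1}\big|^2\\
&+\gamma s_0^2\,a_0(0)+(\gamma+\mu)s_k^2\sum_{e\ \mathrm{closed}}y_e\Big].
\end{aligned}
\label{hard}
\end{equation}

This is an instance of Problem 1 with $f=0$. The state stores the constant $1$, the
past coins, and a register. After time $t_j$ the register is loaded with the table
$s_ja'_j$, and each new coin selects one half of what remains. At time $t_{j+1}$ it
therefore holds $s_ja'_{j,r^{j+1}}$. The indicator that an edge is closed has the form
$(1\pm w_i)/2$, which is linear in the state. Each row of each $A_t(w)$ has at most one
nonzero entry, equal to $\pm1$, and the same is true of products of these matrices.
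Hence Assumption \ref{size} holds, with size and construction time $2^{O(n/k)}$.

\begin{lemma}\label{honest}
This instance satisfies Assumption \ref{cond}. For large $n$,
\[
0\le J^*-J^\circ-\Gamma\,\mathbf 1_{\{c_0=0\}}\le\eps/4,
\]
where $J^\circ$ and $\Gamma$ are explicit numbers depending only on $\kappa$ and
$\eps$, and $\Gamma\ge4\eps$.
\end{lemma}

\begin{proof}
The block $r^{j+1}$ is uniform and independent of $\mathcal F_{t_j}$. So for every
adapted process, admissible or not,
\[
\E|s_ja'_{j,r^{j+1}}|^2=\E|s_j\Lambda^{-1/2}a'_j|^2 .
\]
The Hessian of the second sum in (\ref{hard}) therefore lies between $0$ and $2$. The
last two terms are linear in $u$. Thus $\mathcal H$ lies between
$\mu/(2+\mu)=1/(1+\nu^2)\ge1/\kappa$ and $1$. Since $\gamma\ge8/(9\nu)$, we have
$\sum_js_j^2\le s_k^2/\gamma\le1/8$. Hence $\sum_t\max_{U_t}|\cdot|^2\le1/4+\eps\le1$.

Let $J_0$ be the right side of (\ref{hard}), with the coordinates carrying the factor
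$\delta$ omitted from the first sum. Since $\mu\le2$, on $\mathcal U$ we have
\[
0\le J-J_0/(2+\mu)\le\eps/4 .
\]
Let $\bar u$ be the truthful control. It uses the points of $K$ given by Lemma
\ref{sound}, and sends the flow along the actual computation path. It is adapted, and
it has $a_j=e_{c_j}$ and $a'_{j,r^{j+1}}=e_{c_{j+1}}$. We show that it minimizes $J_0$.

For any $u\in\mathcal U$ define
\[
\alpha_j=\E[1-a_j(c_j)],\qquad \alpha'_j=\E[1-a'_{j,r^{j+1}}(c_{j+1})].
\]
Lemma \ref{sound} gives $\alpha'_j\ge(1-\eta)\alpha_j\ge0$. Every path from the source
to a sink, other than the computation path, contains a closed edge. Decomposing the
flow into paths, we get $\E\sum_{e\ \mathrm{closed}}y_e\ge\alpha_k$.

Differentiate $J_0$ at $\bar u$ in the direction $u-\bar u$. The first two terms
contribute exactly
\[
-\mu\sum_{j\le k}s_j^2\alpha_j-\mu\sum_{j<k}s_j^2\alpha'_j
\qquad\text{and}\qquad
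\sum_{j<k}\big[(\theta-1)s_j^2\alpha'_j-\gamma s_{j+1}^2\alpha_{j+1}\big].
\]
The third contributes at least $-\gamma s_0^2\alpha_0$, and the fourth at least
$(\gamma+\mu)s_k^2\alpha_k$. Adding them,
\begin{equation}
\langle\nabla J_0(\bar u),u-\bar u\rangle\ge
\sum_{j<k}s_j^2\big[(\theta-1-\mu)\alpha'_j-(\gamma+\mu)\alpha_j\big].
\label{VI}
\end{equation}
Now
\[
(\theta-1-\mu)-(\gamma+\mu)=\frac{(\theta-1)^2}\theta-2\mu
\ge\frac{64}{9\nu^2}-\frac4{\nu^2}>0 .
\]
Since $\eta\to0$, the right side of (\ref{VI}) is nonnegative for large $n$. By
convexity, $\bar u$ minimizes $J_0$.

At $\bar u$ the first two terms of $J_0$ do not depend on $\psi$ or $q$, and the fourth
vanishes. The third equals $\gamma s_0^2\mathbf 1_{\{c_0=0\}}$. This gives the claimed
formula with $\Gamma=\gamma s_0^2/(2+\mu)$. By (\ref{k}),
\[
\Gamma\ge\frac{e^{-16k/\nu}}{162\,\nu^2}
\ge\frac{(\nu^2\eps)^{2/3}}{162\,\nu^2}\ge\frac{e^8}{162}\,\eps\ge4\eps .
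\qedhere
\]
\end{proof}

\begin{theorem}\label{main1}
Let $\kappa\in[2,\infty]$ and $0<\eps\le e^{-24}$. For Problem 1 under Assumptions
\ref{size} and \ref{cond},
\[
\mathfrak e_1(\kappa,\eps)\le C\chi(\kappa,\eps).
\]
If Assumption \ref{eth} holds, then also
\[
\mathfrak e_1(\kappa,\eps)\ge c\,\chi(\kappa,\eps),
\]
where $c>0$ depends only on $\delta_0$. The lower bound holds already for coin-tossing
noise, $f=0$ and convex running costs.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{upper1}. By Lemma \ref{honest}, an $\eps$-accurate
estimate of $J^*$ exceeds $J^\circ+2\eps$ exactly when $c_0=0$. Lemma \ref{transfer} and
$\chi=O(k)$ give the lower bound.

The last two terms of (\ref{hard}) have the form $\langle u_t,L_tX_t\rangle$, where
$L_t$ reads only the constant and the stored coins. Adding $|L_tX_t|^2/(2\mu)$ makes the
running cost a sum of squares, and changes $J$ by a computable constant.
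\end{proof}

\begin{remark}
Under Assumption \ref{eth}, no running time of the form $C(\eps)N^{O(1)}$ is possible,
even for $\kappa=2$. For $\kappa=\infty$ the exponent has order $\eps^{-1/2}$. The
instances above use multiplicative noise and general polytopes. We do not determine
the exponent for boxes or for additive noise.
\end{remark}

\section{Complexity of the fully coupled FBS$\Delta$E system}

We now consider Problem 2. By (\ref{rep}), we may take
$\Theta=(X_t,S_t)_{1\le t\le T}$ as the unknown. Then $(Y_t,Z_t\tI)$ is read from
$S_{t+1}$ for $t<T$, and $\E_t|S_{t+1}|^2=|Y_t|^2+|Z_t|_M^2$.

\begin{lemma}\label{upper2}
Under Assumption \ref{mono}, for fixed $\kappa$ and $\eps\le1/2$, the vector $Y_0$ can
be computed within $\eps$ in deterministic time $N^{O(\kappa\log(1/\eps))}$.
\end{lemma}

\begin{proof}
Write $f_t,b_t,\sigma_t$ for the coefficients along $\Theta$, with $X_0=x_0$ and
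$Y_T=y_T$. The system (\ref{state2}) says that $\mathcal R(\Theta)=0$, where
\[
\mathcal R(\Theta)_t=\big(Y_t+f_t-S_t,\ \ X_t-X_{t-1}-b_{t-1}-\sigma_{t-1}M_t\big).
\]
This map is $6$-Lipschitz. In $\langle\hat{\mathcal R},\hat\Theta\rangle$, the terms
that do not involve the coefficients add up to
\[
\E\sum_{t=1}^T\big(\langle\hat X_t,\hat Y_t\rangle
-\langle\hat X_{t-1},\hat Y_{t-1}\rangle\big)=0 .
\]
This is the product rule of \cite{JL}. Assumption \ref{mono} now gives
$\langle\hat{\mathcal R},\hat\Theta\rangle\ge\kappa^{-1}\|\hat\Theta\|^2$. So
$\mathcal R$ is strongly monotone and has a unique zero $\bar\Theta$.

An extragradient step is
\[
\Theta'=\Theta-\tfrac1{12}\mathcal R(\Theta),\qquad
\Theta^+=\Theta-\tfrac1{12}\mathcal R(\Theta').
\]
Expanding the square gives
\begin{align*}
\|\Theta^+-\bar\Theta\|^2
&=\|\Theta-\bar\Theta\|^2-\|\Theta-\Theta'\|^2
+\tfrac1{144}\|\mathcal R(\Theta)-\mathcal R(\Theta')\|^2
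-\tfrac16\langle\mathcal R(\Theta'),\Theta'-\bar\Theta\rangle\\
&\le\|\Theta-\bar\Theta\|^2-\tfrac34\|\Theta-\Theta'\|^2
-\tfrac1{6\kappa}\|\Theta'-\bar\Theta\|^2\\
&\le\big(1-\tfrac1{12\kappa}\big)\|\Theta-\bar\Theta\|^2 .
\end{align*}
Start from $0$, and round after each step with error at most $\eps/(48\kappa)$ in norm.
After $O(\kappa\log(1/\eps))$ steps the error is at most $\eps$, and so is the error in
$Y_0=\E S_1$.

The value of $\mathcal R$ at a node involves only that node, its parent, its siblings
and its children. The iterates have bounded norm and each node has probability at least
$2^{-N^{O(1)}}$, so the rounded values have polynomial bit length. Recursive evaluation
gives the stated time.
\end{proof}

For the lower bound we turn the polytope $K$ of Section 3 into a coefficient. Put
$\rho=1-1/\kappa$. Give a table $a'$ the norm
$|a'|_\Lambda^2=\Lambda^{-1}\sum_r|a'_r|^2$, and project onto $K$ in the norm
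$(|a|^2+|a'|_\Lambda^2)^{1/2}$. This is a Euclidean projection after a rational
rescaling. Let $\mathcal D(a')$ be the first component of $\Pi_K(0,2a')$.

\begin{lemma}\label{decode}
The map $\mathcal D$ is $1$-Lipschitz for $|\cdot|_\Lambda$. Let $c$ and $c'$ be as in
Lemma \ref{sound}, and let $\bar a'=(e_{c'(r)})_r$. For large $n$,
$\mathcal D(\bar a'/\rho)=e_c$.
\end{lemma}

\begin{proof}
The reflection $2\Pi_K-\mathrm{Id}$ is nonexpansive, and its first component at
$(0,2a')$ is $2\mathcal D(a')$. This proves the first claim.

For $(a,a')\in K$, the inner product of $(0,2\bar a'/\rho)-(e_c,\bar a')$ with
$(a,a')-(e_c,\bar a')$ equals
\[
\big(1-a(c)\big)-\Big(\frac2\rho-1\Big)\frac1\Lambda\sum_r\big(1-a'_r(c'(r))\big).
\]
By Lemma \ref{sound} this is nonpositive once $(2/\rho-1)(1-\eta)\ge1$, which holds for
large $n$. Hence $\Pi_K(0,2\bar a'/\rho)=(e_c,\bar a')$.
\end{proof}

\begin{theorem}\label{main2}
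Let $2\le\kappa<\infty$ and $0<\eps\le\min\{e^{-24},1/\kappa\}$. For Problem 2 under
Assumption \ref{mono},
\[
\mathfrak e_2(\kappa,\eps)\le C\kappa\log(1/\eps).
\]
If Assumption \ref{eth} holds, then also
$\mathfrak e_2(\kappa,\eps)\ge c\,\kappa\log(1/\eps)$, where $c>0$ depends only on
$\delta_0$. Here the number of states $d$ and the dimension are part of the input.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{upper2}. For the lower bound take
\[
k=\Big\lfloor\frac\kappa{16}\log\frac1\eps\Big\rfloor,\qquad T=k+1,\qquad d=\Lambda,
\qquad s_t=\frac{\rho^{2(T-t)}}{\lceil\sqrt{2\kappa}\rceil}.
\]
The noise is uniform, and $W_{j+1}$ encodes $r^j$. For given $(y,z)$ let $S(y,z)$ be
the table $(y+z(e_i-P))_{i\le d}$. It is a linear function of $(y,z\tI)$, and
$|S(y,z)|_\Lambda^2=|y|^2+|z|_M^2$. Set $x_0=0$, $y_T=2s_Te_{c_k}$, $f(T,x)=x$, and
\[
b=-x-y,\qquad \sigma=-(z\tI,0),\qquad
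f(t,\cdot)=x-y+2s_t\,\mathcal D\big(\rho S(y,z)/s_t\big)\quad(0<t<T).
\]
Note that $\sigma M_{t+1}=-zM_{t+1}$.

By Lemma \ref{decode}, the last term of $f$ is $2\rho$-Lipschitz in $S$. The left side
of the monotone condition is therefore at most
\[
-|\hat\lambda|^2+2\rho|\hat x|\,|\hat S|_\Lambda\le-\kappa^{-1}|\hat\lambda|^2 .
\]
The Lipschitz constant is at most $\sqrt2+2\le4$. The conditions at $t=0$ and $t=T$
hold as well.

The forward equation gives $X_t=-S_t$ for $t\ge1$. Substituting this in $S_t=Y_t+f_t$,
we obtain
\[
S_T=s_Te_{c_k},\qquad S_t=s_t\,\mathcal D\big(\rho S(Y_t,Z_t)/s_t\big)\quad(0<t<T).
\]
Here $S(Y_t,Z_t)$ is the table of the values of $S_{t+1}$ at the children of the node.
Since $s_{t+1}=s_t/\rho^2$, backward induction and Lemma \ref{decode} give
$S_t=s_te_{c_{t-1}}$.

The squared norm of the solution is $2\sum_ts_t^2\le2\kappa s_T^2\le1$. So Assumption
\ref{mono} holds. Finally $Y_0=s_1e_{c_0}$, and
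\[
s_1\ge\frac{e^{-4k/\kappa}}{3\sqrt\kappa}\ge\frac{\eps^{3/4}}3>2\eps .
\]
Thus an $\eps$-accurate estimate of $Y_0$ decides whether $c_0=0$. The size and the
construction time are $2^{O(n/k)}$, and Lemma \ref{transfer} applies.
\end{proof}

\section{Complexity of the regulator with one bounded input}

We return to Problem 1 and let the accuracy be part of the input. Consider the special
case
\begin{equation}
\begin{gathered}
X_{t+1}=AX_t+Bu_t+B'w_{t+1},\qquad u_t\in[-1,1],\\
J(u)=\E\Big[\sum_{t<T}u_t^2+|GX_T|^2\Big],
\end{gathered}
\label{reg}
\end{equation}
where the $w_t$ are coins and $B,B'$ are vectors.

A \emph{coin graph} is a directed graph with layers $0,\dots,m$, a source in layer $0$
and a target in layer $m$. Each edge goes from some layer $t$ to layer $t+1$. It is
either always open, or open exactly when a specified coin $w_i$, $i\le t$, has a
specified sign. A walker starts at the source. In layer $t$ the walker knows
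$w_1,\dots,w_t$ and must follow an open edge.

The next lemma restates Shamir's theorem \cite{Sha}, in the form due to Shen
\cite{Shen}. That the verifier needs little memory when it may reread its coins also
goes back to \cite{Sha}. We recall the argument to fix the form we need.

\begin{lemma}\label{graph}
From a quantified Boolean formula $\Psi$ one can construct in polynomial time a coin
graph with the following property. If $\Psi$ is true, the walker can reach the target
surely. If $\Psi$ is false, no strategy reaches it with probability greater than $1/2$.
\end{lemma}

\begin{proof}
Write $\Psi=Q_1x_1\cdots Q_nx_n\,\psi$. By adding innermost existential variables, we
may assume that $\psi$ has the form in Assumption \ref{eth}. Replace a negated variable
by $1-x_i$, a clause by $1-\prod(1-\text{literal})$, and $\psi$ by the product $F$ of
its clauses. Then $F$ has degree at most three in each variable.

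Let $p_0,p_1$ be the restrictions of a polynomial $p$ to $x_i=0$ and $x_i=1$. Define
\begin{equation}
\forall_ip=p_0p_1,\qquad \exists_ip=1-(1-p_0)(1-p_1),\qquad
L_ip=(1-x_i)p_0+x_ip_1 .
\label{ops}
\end{equation}
Over any field, the truth value of $\Psi$ is
\[
Q_1L_1\,Q_2L_1L_2\cdots Q_nL_1\cdots L_nF,
\]
and all intermediate polynomials have degree at most three in each variable. Let $n'$
be the number of operators. Use a field whose order is a power of two in $[6n',12n')$.

A verifier starts with the claim $c=1$ and removes the operators from the left. When an
operator concerns $x_i$, the prover supplies a polynomial $g$ of degree at most three.
It is meant to be the remaining expression as a function of $x_i$, with the other
variables at their current values. The verifier checks that $c$ is obtained from
$g(0)$ and $g(1)$ by (\ref{ops}). It then draws a new value of $x_i$ from fresh coins
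and sets $c=g(x_i)$. At the end it checks that $c=F(x)$.

If $\Psi$ is true, the truthful prover always succeeds. If a claim is false, an accepted
$g$ differs from the true polynomial, and the next claim is true with probability at
most $3/(6n')$. So a false $\Psi$ is accepted with probability at most $1/2$.

The verifier need not store the values $x_i$, since it can reread the coins that define
them. It stores only $c$, $g$, and a bounded number of further field elements and
counters. These take $O(\log n)$ bits. Take its configurations at successive steps as
the layers, and merge the accepting final configurations into the target. A choice of
$g$, or a deterministic step, gives edges that are always open. Reading a coin gives two
edges with opposite signs. One coin is tossed at each step, and each new value of $x_i$
uses coins tossed after $g$ has been chosen. The unused coins only let the prover
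randomize, which does not affect the bound.
\end{proof}

For each edge $e$ of a coin graph take two variables $y_e,y'_e\in[0,1]$. Let
$\mathrm{res}$ be the vector with the following entries, one for each edge $e$ and one
for each vertex $x$:
\[
y_e+y'_e-\mathbf 1_{\{e\text{ open}\}},\qquad
\sum_{e\text{ into }x}y_e-\sum_{e\text{ out of }x}y_e
+\mathbf 1_{\{x=\text{source}\}}-\mathbf 1_{\{x=\text{target}\}} .
\]
It is an affine function of $(y,y',w)$. Let $n_1$ be its dimension.

\begin{lemma}\label{flow}
Take the graph of Lemma \ref{graph}. Let $(\mathcal G_t)$ be a filtration such that
$w_t$ is $\mathcal G_t$-measurable and $w_{t+1}$ is independent of $\mathcal G_t$.
Require the variables of the edges leaving layer $t$ to be $\mathcal G_t$-measurable. If
$\Psi$ is true, some choice has $\mathrm{res}=0$. If $\Psi$ is false, every choice has
\[
\E\sum_i|\mathrm{res}_i|\ge\frac12,\qquad\text{and hence}\qquad
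\E|\mathrm{res}|^2\ge\frac1{4n_1}.
\]
\end{lemma}

\begin{proof}
In the true case let $y$ be the indicator of the path of a winning walker, and let
$y'_e=\mathbf 1_{\{e\text{ open}\}}-y_e$.

In the false case, for $x$ in layer $t$, let $V(x)\in[0,1]$ be the best conditional
probability of reaching the target from $x$, given $w_1,\dots,w_t$. If $e=(x,x')$ is
open, then $\E[V(x')|\mathcal G_t]\le V(x)$. If $e$ is closed, then
$y_e\le|\mathrm{res}_e|$. Therefore
\[
\E\big[y_e(V(x')-V(x))\big]\le\E|\mathrm{res}_e| .
\]
On the other hand,
\[
\sum_{e=(x,x')}y_e\big(V(x')-V(x)\big)
=1-V(\text{source})+\sum_xV(x)\,\mathrm{res}_x .
\]
Take expectations and use $V(\text{source})\le1/2$. The second inequality follows from
the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{main3}
\emph{(i)} For Problem 1 under Assumption \ref{size}, with $J$ convex, the value $J^*$
can be computed within $\eps$ in space polynomial in $N$ and $1/\eps$.

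\emph{(ii)} For every fixed integer $a\ge2$ it is PSPACE-hard to distinguish
$J^*\le T$ from $J^*\ge T^a$ for the regulator (\ref{reg}). This holds with state
dimension $2T+1$, with entries of $A,B,B',x_0$ in $\{0,1\}$, with an integer matrix $G$,
and with Assumption \ref{size} satisfied for some $N$ polynomial in $T$.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{grad}, rescaling the controls and the cost by factors $N^{O(1)}$
yields Assumption \ref{cond} with $\kappa=\infty$. Run (\ref{fista}) for
$I=(N/\eps)^{O(1)}$ steps and evaluate (\ref{value}). This time, sum over all nodes
instead of sampling.

Each local operator or sweep is a sum of at most exponentially many terms. Generate and
add the terms one at a time, recomputing earlier values recursively. Errors are
amplified by at most $3^IN^{O(1)}$, so it suffices to round each term to polynomially
many bits. The values are at most exponentially large, since their norms are $N^{O(1)}$
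and each node has probability at least $N^{-T}$. The recursion has depth $O(I)$, and
each level uses polynomial space.

(ii) We reduce from the truth of quantified Boolean formulas. Take the graph of Lemma
\ref{graph}, and delete its isolated vertices other than the source and the target. Let
$n_2$ be twice the largest number of edges leaving a layer, and put $T=mn_2$.

Represent the variables of layer $t$ by the numbers $(1+u_s)/2$ with
$tn_2\le s<(t+1)n_2$. Use $w_{tn_2}$ as the $t$-th coin of the graph. Then Lemma
\ref{flow} applies with $\mathcal G_t=\mathcal F_{(t+1)n_2-1}$ for $t<m$ and
$\mathcal G_m=\mathcal F_T$. The choice used there in the true case is an admissible
control, since in layer $t$ it depends only on the first $t$ coins of the graph.

Let the state consist of the constant $1$ and two shift registers of length $T$, one for
the inputs and one for the coins. This system is time-invariant, and its transition
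matrices have bounded entries. The vector $2\,\mathrm{res}$ is an integer linear
function of $X_T$. Choose $G$ so that $GX_T=2n_1T^a\,\mathrm{res}$. If $\Psi$ is true,
then $J^*\le T$. If $\Psi$ is false, then $J^*\ge n_1T^{2a}\ge T^a$.
\end{proof}

The next consequence concerns the size of a controller, however long it takes to design.
Recall that MA is the class of problems whose positive instances have short certificates
that can be checked in randomized polynomial time.

\begin{corollary}
Fix an integer $a\ge0$. Suppose that every regulator (\ref{reg}) of size $N$ has an
admissible control of cost at most $T^aJ^*$ that is computed from the past coins by
Boolean circuits of size polynomial in $N$. Then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{corollary}

\begin{proof}
Use Theorem \ref{main3}(ii) with $a+2$ in place of $a$, and take the circuits as a
certificate. The checker feeds them only past coins and truncates their outputs to
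$[-1,1]$. The cost on each path is polynomially bounded. So polynomially many
simulations distinguish a mean of at most $T^{a+1}$ from a mean of at least $T^{a+2}$.
\end{proof}

\begin{corollary}
Replace the coins in (\ref{reg}) by independent standard normal variables. Estimating
$J^*$ within $1$ is still PSPACE-hard, for polynomially bounded integer data.
\end{corollary}

\begin{proof}
Let $\xi_t$ be the normal variable that replaces the $t$-th coin of the graph, and put
$w_t=\operatorname{sign}\xi_t$. Add one input $v_t\in[-1,1]$, chosen after $\xi_t$ is
seen. Let $\mathrm{res}(v)$ be the residual with $v$ in place of $w$. For integers
$L_1,L_2$, use the terminal cost
\[
4L_2^2\big(|\mathrm{res}(v)|^2+|v-L_1\xi|^2\big).
\]
Let $z$ be the projection of $L_1\xi$ onto $[-1,1]^m$. Then $\E|z-w|^2\le m/L_1$, and
\[
|v-L_1\xi|^2\ge|z-L_1\xi|^2+|v-z|^2,
\]
with equality at $v=z$. Also $|\mathrm{res}(v)-\mathrm{res}(w)|^2\le n_1|v-w|^2$.

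Subtract from $J^*$ the constant $4L_2^2\,\E|z-L_1\xi|^2$, which is a one-dimensional
Gaussian integral. If $\Psi$ is true, use $v=z$ and the winning flow for $w$. The
remainder is at most $T+4L_2^2n_1m/L_1$. If $\Psi$ is false, Lemma \ref{flow} gives
\[
\frac1{4n_1}\le3n_1\,\E\big(|\mathrm{res}(v)|^2+|v-z|^2+|z-w|^2\big).
\]
The remainder is then at least $4L_2^2\big(1/(12n_1^2)-m/L_1\big)$. Take
$L_1=48mn_1^3$, and then $L_2$ polynomially large. The two cases differ by more than
$4$.
\end{proof}

\begin{remark}
Replace the cost in (\ref{reg}) by $\E\sum_i|\mathrm{res}_i|$. The result is a multistage
stochastic linear program with deterministic matrices, whose only random data are
independent coins on the right-hand side. By Lemma \ref{flow}, it is PSPACE-hard to
distinguish the value $0$ from a value of at least $1/2$. So the dependence of the noise
on the decisions in \cite{DS} is not needed, even for approximate solution.
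\end{remark}

\end{document}
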